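# On Shuffles, Arbitrary Scores and the Cost of Label Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

One exact Log-Loss score can reveal every label of a hidden dataset. We determine what happens when the curator reports any other metric, with any random noise. We assume only that the score does not depend on the order of the datapoints and that each answer uses fresh randomness. Let $H$ be the entropy of a random binary labeling with the given class sizes, and let $I$ be the information that one score carries about it. We prove that $O(H/I)$ random shuffles of a single prediction vector recover all but any fixed fraction of the labels, up to renaming the classes. For the most informative vector, no non-adaptive attack is better by more than a constant factor. The constants do not depend on the metric, the noise, the dataset size or the class imbalance. We extend the attack to multiple classes and to adversarial errors. As an application, a balanced dataset of size $n$ is reconstructed from $\Theta(\log n/\log\log n)$ exact average precision scores, whereas AUC requires $\Theta(n/\log n)$.

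## 1 Introduction

Competitions, benchmarks and privacy audits hide their labels and publish scores. Aggarwal et al. (2020) showed that this can fail completely, since a prediction vector built from primes makes the Log-Loss an injective function of the labels. They asked whether precision, recall and AUC can also be exploited, and what remains possible when scores are only approximate.

Attacks of this kind use the algebra of the metric, which suggests a defense. Suppose a curator picks a complicated metric that is not a sum over datapoints, computes it on a fresh random subsample, adds noise and rounds the result. No single answer identifies the labels, and there are no linear equations to solve. The curator hopes that further answers will mostly repeat what the first few disclosed.

*Can a score be informative and still resist reconstruction, and if not, how many queries does reconstruction take?*

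We answer this for every score that treats datapoints symmetrically. Up to a constant, the number of non-adaptive queries is the entropy of the labels divided by the information in one score (Theorem 1). One attack achieves this for all such scores: submit random shuffles of a prediction vector and return the most likely labeling. Leakage therefore accumulates at a linear rate until the dataset is reconstructed. In a membership audit, an advantage in guessing any one property of the training set can be amplified to recover almost the whole set.

Our results concern the number of queries. The decoder performs an exhaustive search.

### 1.1 Related Work

Whitehill (2016, 2018) attacked AUC and Log-Loss oracles. Aggarwal et al. (2021) treated noisy Log-Loss. Aggarwal et al. (2022) showed that one query suffices under bounded error exactly when the scores of all labelings are well separated, and gave multi-query attacks on linearly decomposable losses. Reconstruction from exact sums goes back to Erdős and Rényi (1963); see Feldman et al. (2019) for test accuracy. Dinur and Nissim (2003) handled noisy sums, and Kasiviswanathan et al. (2013) handled statistics that can be linearized. We need neither separation nor linearity. Levi and Dagan (2026) derive reconstruction from membership inference in a different model, where the adversary designs the data distribution.

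The closest general theory concerns support recovery (Malyutov, 1978; Atia and Saligrama, 2012; Scarlett and Cevher, 2017). It assumes independent measurement entries. The bounds of Scarlett and Cevher involve a separate information density for each overlap with the true support, and its concentration must be established for the model at hand. We borrow their thresholding of information densities and, in Section 2.3, the decomposition by overlap. The entries of a shuffle are dependent, however, and our bound involves one mutual information and no concentration hypothesis.

Our main tool is hypercontractivity on the slice (Lee and Yau, 1998; Filmus et al., 2018). The link between hypercontractivity and contraction of information is due to Ahlswede and Gács (1976). Motwani et al. (2007) used hypercontractivity to bound collisions of hash functions, in a spirit similar to Lemma 3.

### 1.2 Symmetric Scores

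A labeling is a vector $x\in[K]^n$. Prediction vectors $u=(u_1,\dots,u_n)$ come from any set closed under permuting coordinates, so they may be clipped or have finite precision. Permutations act by $(\pi x)_{\pi(i)}=x_i$.

**Definition 1 (Symmetric oracle).** An oracle answers $u$ with a fresh sample from a publicly known distribution $W(\cdot\mid u,x)$. It is *symmetric* if $W(\cdot\mid\pi u,\pi x)=W(\cdot\mid u,x)$ for all $\pi$.

For binary labels, let $m$ be the known number of positives, with $1\le m\le n/2$. We identify a labeling with its set of positives.

**Definition 2 (Leakage).** Let $X$ be a uniform $m$-subset of $[n]$ and $Y\sim W(\cdot\mid u,X)$. Put
$$H=\ln\binom nm,\qquad I(u)=I(X;Y),\qquad I^*=\sup_u I(u).$$

For a deterministic metric, $I(u)$ is the entropy of the score. A score may be unchanged by renaming the classes. We therefore measure error by $d(x,z)$, the least Hamming distance between $z$ and a renaming of $x$.

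Once $u$ is fixed, $w(y\mid x)$ denotes the density of $W(\cdot\mid u,x)$ with respect to a common measure. For side information $G$ we write $w(y\mid G)=\mathbb E[w(y\mid X)\mid G]$. Ratios with zero denominator are set to zero.

## 2 Label Inference using Arbitrary Scores

By symmetry, submitting $\pi^{-1}u$ produces a sample from $w(\cdot\mid\pi x)$. This gives the following attack.

> **Algorithm 1: Inference using Shuffles**
>
> 1. Fix $u$ and draw independent uniform permutations $\pi_1,\dots,\pi_k$.
> 2. Submit each $\pi_t^{-1}u$ and receive $Y_t$.
> 3. Return a candidate $z$ that maximizes $\mathcal L(z)=\prod_t w(Y_t\mid\pi_tz)$.

In the binary case the candidates are the labelings with $m$ positives. An adversary is *non-adaptive* if it chooses all queries before seeing any answer.

**Theorem 1.** *There are absolute constants $c,C,n_0>0$ such that the following holds for every symmetric oracle, all $1\le m\le n/2$ and all $0<\delta\le1/4$.*

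*(a) If $I(u)>0$ and*
$$k\ \ge\ C\,\frac{H}{I(u)}\,\ln\frac1\delta,$$
*then for every $x$ with $m$ positives, Algorithm 1 returns $z$ with $d(x,z)<\delta m$ with probability at least $0.9$.*

*(b) If $n\ge n_0$, every non-adaptive adversary with this guarantee makes at least $cH/I^*$ queries.*

For fixed $\delta$, the non-adaptive query complexity is thus $\Theta(H/I^*)$. Taking $\delta=1/(4m)$ gives exact recovery, up to renaming.

As an example, suppose the oracle reports only whether the AUC exceeds $1/2$, and flips this bit with probability $1/2-\gamma$. If $u$ has no ties and $m(n-m)$ is odd, reversing the ranking shows that the bit is unbiased. Then $I^*=\Theta(\gamma^2)$, and reconstruction takes $\Theta(H/\gamma^2)$ queries.

### 2.1 Separating Labelings using Hypercontractivity

Call a pair $(X,Z)$ *$\eta$-separating* if
$$\mathbb E\big[f(X)^{1/2+\eta}\,g(Z)^{1/2}\big]\le1\tag{1}$$
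for all $f,g\ge0$ with $\mathbb Ef(X)\le1$ and $\mathbb Eg(Z)\le1$. For $\eta=0$ this is Cauchy–Schwarz. We show that the true labeling and a distant candidate, shuffled together, satisfy (1) with $\eta>0$. A fraction $\eta$ of the leaked information then counts as evidence against that candidate.

We use Maclaurin's inequality in the following form. If $a_1,\dots,a_N\ge0$ and $D$ is a uniform $j$-subset of $[N]$, then
$$\mathbb E\prod_{i\in D}a_i\le\Big(\frac1N\sum_i a_i\Big)^j.\tag{2}$$

We also use two known facts about functions on the $r$-subsets of $[N]$, for $1\le r\le N/2$, under the uniform measure. Let $\Delta$ be the identity minus the average over all transpositions.

- The function space is an orthogonal sum of pairwise non-isomorphic irreducible $S_N$-modules $V_0,\dots,V_r$. The module $V_j$ contains $\Phi_j(S)=\prod_{i\le j}(1_{2i-1\in S}-1_{2i\in S})$. On $V_j$, the operator $\Delta$ has eigenvalue $\frac{2j(N+1-j)}{N(N-1)}\le\frac{2j}{N-1}$ (Diaconis and Shahshahani, 1987).
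- If $\Lambda\ge\log_2(4N/r)$, then $\|e^{-t\Delta}f\|_2\le\|f\|_p$ for $p=1+e^{-2t/(N\Lambda)}$ (Filmus et al., 2018, Theorems 1 and 2).

**Lemma 1.** *Let $(X,Z)$ be obtained by applying one uniform permutation to a fixed $r$-subset and a fixed coloring of $[N]$, where $1\le r\le N/2$.*

*(i) Suppose some color covers a fraction $\alpha$ of $X$ and a fraction $\beta$ of its complement. If $\Lambda\ge\log_2(4N/r)$, the pair is $\eta$-separating for all $0\le\eta\le\alpha\beta/(32\Lambda)$.*

*(ii) Suppose $\kappa\ge\max(8,N/r)$ and $\Pr(A\subseteq X\mid Z)\le(8/(7\kappa))^{|A|}$ for all sets $A$. Then the pair is $1/128$-separating.*

*Proof.* The self-adjoint operator $Pf(S)=\mathbb E\big[\mathbb E[f(X)\mid Z]\mid X=S\big]$ commutes with permutations. It therefore acts on $V_j$ as a scalar $\lambda_j$.

Suppose that $\lambda_j\le e^{-sj}$ for all $j$, where $0\le s\le\Lambda$. With $t=s(N-1)/4$, the two facts give
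$$\big\|\mathbb E[f\mid Z]\big\|_2=\langle f,Pf\rangle^{1/2}\le\|e^{-t\Delta}f\|_2\le\|f\|_p,\qquad p=1+e^{-s/(4\Lambda)}.$$
Here $1/p=\frac12+\frac12\tanh\frac{s}{8\Lambda}\ge a$, where $a=\frac12+\frac{s}{32\Lambda}$. For $f,g$ as in (1), Cauchy–Schwarz gives
$$\mathbb E[f^ag^{1/2}]\le\big\|\mathbb E[f^a\mid Z]\big\|_2\le\|f^a\|_{1/a}\le1.$$
So the pair is $s/(32\Lambda)$-separating.

It remains to bound $\lambda_j$. Choose $S$ containing $1,3,\dots,2j-1$ and none of $2,4,\dots,2j$. Then $\lambda_j=P\Phi_j(S)$.

(i) If $2i-1$ and $2i$ have the same color for some $i\le j$, swapping them preserves the law of $X$ given $Z$ and negates $\Phi_j$. In that case $\mathbb E[\Phi_j\mid Z]=0$. Hence $\lambda_j$ is at most the probability, given $X=S$, that none of the $j$ pairs has the specified color at both points.

Given $X=S$, this color occupies independent uniform subsets of $S$ and its complement, with densities $\alpha$ and $\beta$. Let $h$ count the points among $1,3,\dots,2j-1$ that receive it. Two applications of (2) give $\lambda_j\le\mathbb E(1-\beta)^h\le(1-\alpha\beta)^j$. Any $s\le\alpha\beta$ is therefore admissible.

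(ii) Expanding $\Phi_j$ into $2^j$ monomials gives $\lambda_j\le(16/(7\kappa))^j$. Take $\Lambda=\log_2(4\kappa)$. For $\kappa\ge8$ we have $\ln(7\kappa/16)\ge\Lambda/4$, so $s=\Lambda/4$ is admissible. ∎

The next lemma shows that information accumulates even when it arrives in rare bursts. Write $\varphi(\xi)=e^{-\xi}-1+\xi\ge0$.

**Lemma 2.** *For $h\ge0$, $\xi\le h$ and $0<\lambda\le1$,*
$$1-e^{-\lambda\xi}\ge\lambda\xi-\lambda^2(1+h/2)\,\varphi(\xi).\tag{3}$$
*If $\xi_1,\dots,\xi_k\le h$ are i.i.d. with mean $I$ and $\mathbb Ee^{-\xi_1}\le1$, then*
$$\Pr\Big(\sum_t\xi_t\le kI/4\Big)\le\exp\Big(-\frac{kI}{4(h+2)}\Big).$$

*Proof.* Inequality (3) says that $\varphi(\lambda\xi)\le\lambda^2(1+h/2)\varphi(\xi)$. For $\xi\le0$ this follows from the power series of $\varphi$. For $\xi\ge0$, use $\varphi(\lambda\xi)\le\lambda^2\xi^2/2$ and $\varphi(\xi)\ge\xi^2/(2+\xi)$.

Now take $\lambda=1/(h+2)$. Since $\mathbb E\varphi(\xi_1)\le I$, inequality (3) gives $\mathbb Ee^{-\lambda\xi_1}\le1-\lambda I/2$. Markov's inequality completes the proof. ∎

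**Lemma 3.** *Let $(X_t,Z_t,G_t)$, $t\le k$, be independent copies of a finitely valued triple such that $(X,Z)$ is $\eta$-separating given each value of $G$. Draw $Y_t\sim w(\cdot\mid X_t)$ independently, and put $F=\prod_tw(Y_t\mid X_t)/w(Y_t\mid G_t)$. For any conditional densities $w'_t$ and any $T$,*
$$\Pr\Big(\prod_tw'_t(Y_t\mid Z_t)\ge\prod_tw(Y_t\mid X_t)\ \text{ and }\ F\ge e^T\Big)\le2e^{-\eta T}.$$

*Proof.* For fixed $y_1,\dots,y_k$, put $M=\prod_tw(y_t\mid G_t)$ and $M'=\prod_t\mathbb E[w'_t(y_t\mid Z_t)\mid G_t]$. Write the true and competing likelihoods as $MF$ and $M'F'$. The probability is at most
$$\mathbb E\int\min(MF,M'F')\,1_{F\ge e^T}\,dy\ \le\ e^{-\eta T}\,\mathbb E\int(M+M')\,F^{1/2+\eta}F'^{1/2}\,dy.$$
Given $y$ and all $G_t$, the expectation of $F^{1/2+\eta}F'^{1/2}$ factors over $t$. It is at most $1$ by (1). Finally, $M$ and $M'$ each integrate to $1$. ∎

### 2.2 Inference with Balanced and Multiple Classes

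We first treat classes of comparable size, where $K$ classes are no harder than two. Let $X$ be a uniform shuffle of $x\in[K]^n$, and let $X^{ab}$ be $X$ with classes $a$ and $b$ merged. The relevant leakage is
$$J(u)=\min_{a\ne b}I(X;Y\mid X^{ab}).$$
For $K=2$ this equals $I(u)$. Here the candidates may be all of $[K]^n$, so the decoder need not know the class sizes.

**Theorem 2.** *For $K\ge2$ and $\mu>0$ there is a constant $C=C(K,\mu)$ with the following property. Suppose each class of $x$ has at least $\mu n$ points, $0<\delta\le1/4$, and $kJ(u)\ge Cn\ln(1/\delta)$. With probability at least $0.9$, every $z\in[K]^n$ with $d(x,z)\ge\delta n$ has $\mathcal L(z)<\mathcal L(x)$.*

*Proof.* Write $J=J(u)$ and $X_t=\pi_tx$, and put
$$F_{ab}=\prod_t\frac{w(Y_t\mid X_t)}{w(Y_t\mid X_t^{ab})}.$$
The logarithm $\xi$ of each factor has mean at least $J$ and satisfies $\mathbb Ee^{-\xi}\le1$. Also $\xi\le n$, because the denominator averages over at most $2^n$ labelings. By Lemma 2, for large $C$, all the $F_{ab}$ exceed $e^{kJ/4}$ with probability at least $0.95$. Call this event $\mathcal E$.

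Fix $z$ with $d(x,z)=d\ge\delta n$. We claim that some value of $z$ covers fractions $\alpha,\beta$ of two distinct classes $a,b$, with
$$\alpha\beta\ge d/(K^2n).$$
Let $\sigma(a)$ be a most frequent value of $z$ on class $a$. If $\sigma$ is not injective, we get $\alpha\beta\ge1/K^2$. Otherwise $\sigma$ is a renaming, so some class $a$ has at least a fraction $d/n$ of points with $z_i\ne\sigma(a)$. Some $\sigma(b)$ with $b\ne a$ then covers at least $d/(Kn)$ of class $a$ and at least $1/K$ of class $b$. This proves the claim.

Let $G_t$ be the restriction of $\pi_t$ to the points outside classes $a,b$. Given $G_t$, the other points are uniformly shuffled, and $w(y\mid G_t)=w(y\mid X^{ab}_t)$. By Lemma 1(i) with $\Lambda=\log_2(4/\mu)$, the pair $(\pi_tx,\pi_tz)$ is conditionally $d/(32K^2\Lambda n)$-separating. Lemma 3 gives
$$\Pr\big(\mathcal L(z)\ge\mathcal L(x),\ \mathcal E\big)\le2\exp\Big(-\frac{d\,kJ}{128K^2\Lambda n}\Big)\le2\,\delta^{Cd/(128K^2\Lambda)}.\tag{4}$$
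At most $K!\binom ndK^d\le K!\,(eK/\delta)^d$ candidates lie at distance $d$. For large $C$, the sum of (4) over all candidates with $d\ge\delta n$ is at most $0.05$. ∎

*Proof of Theorem 1(a) when $n<8m$.* Apply Theorem 2 with $K=2$, $\mu=1/8$ and $\delta/8$ in place of $\delta$. Its hypothesis holds because $H\ge m\ln2\ge(n/8)\ln2$. ∎

### 2.3 Inference with Rare Positives

When $m\ll n$, the preceding argument gives constants that depend on $n/m$. To remove this dependence, we show that every sizable part of the positive set receives its proportional share of the leaked information.

*Proof of Theorem 1(a) when $n\ge8m$.* Let $S$ be the true positive set, $X_t=\pi_tS$, and $I=I(u)$. Put $L=\ln(n/m)>2$ and $q=\lfloor n/m\rfloor$. Note that $H\ge mL$.

**Step 1: a product structure that retains information.** For the analysis only, draw for each query a list $\Pi$ of $m$ disjoint blocks of size $q$. Choose it uniformly among the lists with exactly one point of $X$ in each block, independently of everything else given $X$. Given $\Pi$, these points $U_1,\dots,U_m$ are independent and uniform in their blocks.

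Since $1/q\le8m/(7n)$, Lemma 1(ii) with $\kappa=n/m$ shows that $(X,\Pi)$ is $\eta$-separating for $\eta=1/128$. Let $w(y)$ be the marginal density of the score. Apply (1) to $f=w(y\mid X)/w(y)$ and $g=w(y\mid\Pi)/w(y)$, and integrate against $w(y)$. Under the joint law of $(X,\Pi,Y)$, the result reads $\mathbb E[f^{\eta-1/2}g^{1/2}]\le1$. Jensen's inequality gives $I(\Pi;Y)\le(1-2\eta)I$. Hence
$$B:=k\,I(X;Y\mid\Pi)\ \ge\ kI/64\ \ge\ (C/64)\,mL\ln(1/\delta).\tag{5}$$

**Step 2: dividing the information among the positives.** For each query $t$ and $j\le m$, define
$$r_{tj}(y)=\frac{w(y\mid\Pi_t,U_{t1},\dots,U_{tj})}{w(y\mid\Pi_t,U_{t1},\dots,U_{t,j-1})},\qquad\xi_{tj}=\ln r_{tj}(Y_t).$$
Then $\xi_{tj}\le\ln q\le L$ and $\mathbb Ee^{-\xi_{tj}}\le1$, so $\mathbb E\varphi(\xi_{tj})\le\mathbb E\xi_{tj}$. The sum over $j$ telescopes to $\ln[w(Y_t\mid X_t)/w(Y_t\mid\Pi_t)]$. It has mean $B/k$ and satisfies the hypotheses of Lemma 2 with $h=mL$.

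By that lemma and Markov's inequality, for large $C$ the event
$$\mathcal E_1=\Big\{\sum_{t,j}\xi_{tj}\ge B/4,\quad\sum_{t,j}\varphi(\xi_{tj})\le100B\Big\}$$
has probability at least $0.98$. Take $\lambda=1/(800L)$. Since $1+L/2\le L$, inequality (3) shows that on $\mathcal E_1$,
$$\sum_{t,j}\big(1-e^{-\lambda\xi_{tj}}\big)\ge\lambda B/8.\tag{6}$$

**Step 3: every sizable subset gets its share.** Fix $A\subset S$ with $\ell=|S\setminus A|\ge\delta m/2$, and put $\theta=\ell/m$. Define
$$D_t=\{j:U_{tj}\notin\pi_tA\},\qquad\Xi_A=\sum_t\sum_{j\in D_t}\xi_{tj},\qquad F_A=\prod_t\frac{w(Y_t\mid X_t)}{w(Y_t\mid\pi_tA)}.$$
The last denominator averages over all $m$-sets containing $\pi_tA$.

Given all $(X_t,\Pi_t,Y_t)$, each $\pi_t$ is a uniform bijection from $S$ to $X_t$. So the $D_t$ are independent uniform $\ell$-subsets of $[m]$. By (2), (6) and $a\le e^{a-1}$, the conditional expectation of $e^{-\lambda\Xi_A}$ is at most $e^{-\theta\lambda B/8}$ on $\mathcal E_1$. Therefore
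$$\Pr(\Xi_A\le\theta B/16,\ \mathcal E_1)\le e^{-\theta\lambda B/16}.\tag{7}$$

We next claim that $\mathbb E[e^{\Xi_A}/F_A]\le1$. This expectation factors over the queries. Dropping the index $t$, each factor is at most
$$\int\mathbb E\Big[w(y\mid\pi A)\prod_{j\in D}r_j(y)\Big]dy.$$
Fix $y$, $\Pi$, $D$ and the $U_j$ with $j\notin D$. This fixes $\pi A$. Average over the remaining $U_j$ in decreasing order of $j$. Each $r_j$ involves no later coordinate and has average at most $1$ over $U_j$. What remains is at most $w(y\mid\pi A)$, which integrates to $1$. This proves the claim, and so
$$\Pr(\ln F_A\le\Xi_A-\theta B/32)\le e^{-\theta B/32}.\tag{8}$$

There are $\binom m\ell\le(2e/\delta)^\ell$ choices of $A$ for each $\ell$. By (5), the bounds (7) and (8) are both at most $\delta^{c'C\ell}$ for an absolute $c'>0$. For large $C$, a union bound shows that with probability at least $0.95$,
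$$F_A\ge e^{\theta B/32}\quad\text{for all such }A.$$
Call this event $\mathcal E$.

**Step 4: eliminating candidates.** Let $S'$ be an $m$-set with $d(S,S')\ge\delta m$. Put $A=S\cap S'$, so that $\ell\ge\delta m/2$. Let $G_t$ be the restriction of $\pi_t$ to $A$.

Given $G_t$, the sets $\pi_t(S\setminus A)$ and $\pi_t(S'\setminus A)$ are uniformly shuffled disjoint $\ell$-subsets of $n-m+\ell$ positions. Given the second, the first is a uniform $\ell$-subset of $n-m\ge7n/8$ positions. Lemma 1(ii) therefore applies with $\kappa=n/\ell$, and Lemma 3 gives
$$\Pr\big(\mathcal L(S')\ge\mathcal L(S),\ \mathcal E\big)\le2e^{-\theta B/4096}.\tag{9}$$
The number of candidates with this $\ell$ is at most $(en/\ell)^{2\ell}\le\exp\big(2\ell(L+\ln(2e/\delta))\big)$. By (5), $\theta B\ge(C/64)\,\ell L\ln(1/\delta)$. For large $C$, the sum of (9) over all candidates is at most $0.05$. ∎

### 2.4 Optimality

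*Proof of Theorem 1(b).* Let $X$ be uniform. Two $m$-sets at Hamming distance less than $m/4$ from the same vector share more than $3m/4$ points. By Hoeffding's (1963) bound for sampling without replacement, every fixed $z$ satisfies
$$\Pr\big(d(X,z)<m/4\big)\le2\exp\big(-m\,\mathrm{kl}(3/4\,\|\,m/n)\big)\le2e^{-c_1H},$$
where $\mathrm{kl}$ is the binary relative entropy. The last step uses $H\le m\ln(en/m)$ and the fact that $\mathrm{kl}(3/4\,\|\,p)/\ln(e/p)$ has a positive infimum on $(0,1/2]$.

By Fano's inequality, the transcript of any successful adversary, adaptive or not, satisfies
$$I(X;\text{transcript})\ge0.9\,c_1H-2\ln2\ge cH.\tag{10}$$
The last inequality holds for $n\ge n_0$, since $H\ge\ln n$. For a non-adaptive adversary, condition on its coins. The answers are then independent given $X$, so the left side of (10) is at most $kI^*$. ∎

**Multiple classes.** Put $J^*=\min_{a\ne b}\sup_uI(X;Y\mid X^{ab})$. For fixed $K,\mu$, small fixed $\delta$ and large $n$, the non-adaptive complexity is $\Theta(n/J^*)$.

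For the upper bound, choose a near-optimal $u$ for each pair of classes. Pick one of these vectors at random for each query, and regard the choice as part of $Y$. Theorem 2 then applies with $J\ge J^*/K^2$. For the lower bound, reveal $X^{ab}$ for the minimizing pair. At least $2^{\mu n}$ labelings remain equally likely, and at most $2^{\mu n/2}$ are within $\delta n$ of any guess. Fano's inequality gives $kJ^*=\Omega(n)$.

**The factor $\ln(1/\delta)$ is needed.** Let $m=n/2$, and let the oracle report each pair $(u_i,x_i)$ independently with probability $\varepsilon\le1/2$. For distinct $u_i$, Shearer's inequality gives $I(u)\ge\varepsilon H$. After at most $\ln(1/\delta)/(4\varepsilon)$ queries, each label remains unseen with probability at least $\sqrt\delta$. For fixed $\delta$ and $n\to\infty$, any adversary errs on a fraction $1/2-o(1)$ of the unseen labels, and so fails.

**Part (b) needs non-adaptivity.** Let $m=n/2$ and allow only rankings without ties. Let the oracle report the top-ranked label, and also the whole ranked label sequence whenever the top $\lceil\log_2n\rceil$ points are positive. The latter event has probability at most $1/n$, so $I^*=O(1)$. Yet an adaptive adversary finds enough positives in $O(\log n)$ queries and then reads all labels.

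If the score takes at most $R$ values for each $u$, however, (10) shows that even adaptive adversaries need
$$k\ge cH/\ln R.\tag{11}$$
So Algorithm 1 is optimal among all attacks, up to a constant for fixed $\delta$, whenever $I(u)=\Omega(\ln R)$.

### 2.5 Inference using Precision, Recall and Rankings

For a ranking without ties, list the labels in rank order and put $S_r=x_1+\dots+x_r$. The average precision is $\mathrm{AP}=\frac1m\sum_rx_rS_r/r$. Its denominators supply the primes that the attack of Aggarwal et al. (2020) places in the predictions.

**Corollary 1.** *Fix $\delta$. With exact scores, the following numbers of queries suffice for Algorithm 1 and are necessary even for adaptive adversaries.*

| Metric | Regime | Queries |
|---|---|---|
| Accuracy, precision, recall or $F_1$ | $m$ large | $\Theta(H/\ln m)$ |
| AUC | $n$ large, any $m$ | $\Theta(H/\ln n)$ |
| Average precision | $n$ large, $m=n/2$ | $\Theta(\ln n/\ln\ln n)$ |

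The first row recovers the classical coin-weighing rate.

*Proof.* By Theorem 1 and (11), it suffices to bound $I(u)$ from below and $\ln R$ from above. A hypergeometric variable is a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). If its variance is $v$, its atoms are therefore $O(v^{-1/2})$, and its entropy is at least $\frac12\ln v-O(1)$.

In the first row, the score is a function of the number of true positives, so $R\le m+1$. If $u$ predicts $\lfloor n/2\rfloor$ positives, the score determines this number, which is hypergeometric with variance $\Omega(m)$.

For AUC, $R\le n^2$. Without ties the score determines the sum of the positive ranks. Given the ranks of $m-1$ specified positives, the last rank is uniform on $n-m+1$ values. Hence $I(u)\ge\ln(n/2)$.

For AP, we show that both $I(u)$ and $\ln R$ have order $n\ln\ln n/\ln n$.

*Entropy.* Let $p\in(n/2,3n/4]$ be prime. No other rank is divisible by $p$, so $pm\cdot\mathrm{AP}\equiv x_pS_p\pmod p$. Since $S_p\le m<p$, the score determines $x_pS_p$.

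Put $g=(\ln n)^{1/3}$. The upper bound sieve gives $O(hn/\ln^2n)$ prime pairs with difference $h$ up to $n$ (Halberstam and Richert, 1974). Summing over $h\le g$ shows that $\Omega(n/\ln n)$ of our primes exceed the preceding prime $p'$ by more than $g$.

For such a $p$, condition on $x_1,\dots,x_{p'}$. This fixes the values obtained from all smaller primes. With probability $1-o(1)$, between one third and two thirds of the remaining labels are positive. Then $x_p=1$ with probability at least $1/3$. Given this, $S_p$ is a shifted hypergeometric variable with variance $\Omega(g)$. The chain rule gives $I(u)=\Omega(n\ln\ln n/\ln n)$.

*Number of values.* Put $b=\lceil\ln n\rceil$, and call a prime $p\le n$ big if $p>n/b$. Each rank has at most one big prime factor. By Mertens' theorem, $\sum_{p\text{ big}}1/p=O(\ln\ln n/\ln n)$.

The terms of $m\cdot\mathrm{AP}$ whose rank has no big prime factor sum to at most $n$. There are $O(n/\ln^2n)$ primes that are not big, so these terms have a common denominator of size $e^{O(n/\ln n)}$. Their sum thus has $e^{O(n/\ln n)}$ possible values.

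Now record $S_r$ at multiples of $b$, and $x_r$ at multiples of big primes. There are $e^{O(n\ln\ln n/\ln n)}$ possible records. Given the record, the multiples of a big prime $p$ contribute a known number plus
$$\frac1p\sum_{j\le n/p}\frac{x_{jp}\,e_j}{j},\qquad e_j\in\{0,\dots,b-1\}.$$
Since $\operatorname{lcm}(1,\dots,\lfloor n/p\rfloor)=e^{O(n/p)}$, this has at most $b^2e^{O(n/p)}$ values. Multiplying over the big primes gives $\ln R=O(n\ln\ln n/\ln n)$. ∎

## 3 Adapting to Rounded and Adversarial Scores

Rounding and random noise are already covered by Definition 1. We now let the curator return any number within $\tau$ of a real-valued symmetric metric $M(u,x)$. Its choices may depend on the labels and on all the queries. Let $I_\tau(u)$ be the entropy of $M_\tau(u,X)=\lfloor M(u,X)/(2\tau)\rfloor$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose $0<\delta\le1/4$, $I_\tau(u)\ge C/\delta$, and the adversary submits $k\ge C(H/I_\tau(u))\ln(1/\delta)$ random shuffles of $u$. With probability at least $0.9$, whatever the curator does, every labeling $z$ with $m$ positives that is consistent with the answers has $d(x,z)<\delta m$.*

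*Proof.* If $z$ is consistent, then $|M(u,\pi_tz)-M(u,\pi_tx)|\le2\tau$ for all $t$. Hence $M_\tau(u,\pi_tx)=M_\tau(u,\pi_tz)+e_t$ for some $e\in\{-1,0,1\}^k$.

Run the proof of Theorem 1(a) for the deterministic oracle $M_\tau$. For each fixed $e$, apply Lemma 3 with $w'_t$ the deterministic channel $M_\tau+e_t$. The event $\mathcal E$ is unchanged, and the bounds (4) and (9) are multiplied by $3^k$. The exponent $\eta T$ in both bounds is at least $c'\delta kI_\tau(u)$ for an absolute $c'>0$. For large $C$ we thus have $3^k\le e^{\eta T/2}$, and both union bounds still hold. ∎

The curator can always answer $(2M_\tau+1)\tau$. By Theorem 1(b), the count in Theorem 3 is therefore of optimal order among non-adaptive attacks when $\delta$ is fixed and $u$ maximizes $I_\tau$.

## 4 Membership Inference Attacks using a Symmetric Oracle

Let $x_i$ indicate whether record $i$ was used for training. An auditing tool that scores membership guesses by a symmetric rule, with or without fresh noise, is an oracle in the sense of Definition 1. If $m\le n/3$, renaming plays no role in Theorem 1(a), since every $m$-set is at distance at least $m$ from the complement of every other.

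**Corollary 2.** *Let $X$ be a uniform training set of size $m$, with $n\ge n_0$.*

*(a) The information $I_k$ that $k$ random shuffles of $u$ and their scores reveal about $X$ satisfies, for an absolute $c>0$,*
$$c\min\{kI(u),H\}\le I_k\le\min\{kI(u),H\}.$$

*(b) Suppose one score raises the best probability of guessing some yes/no property of $X$ by $\alpha>0$. Then $O(H\alpha^{-2}\ln(1/\delta))$ scores give the guarantee of Theorem 1(a).*

*Proof.* (a) The pairs $(\pi_t,Y_t)$ are i.i.d. given $X$. So $I_k$ is nondecreasing and concave in $k$, with $I_0=0$ and $I_1=I(u)$. This gives the upper bound. For the lower bound, assume $I(u)>0$. Theorem 1(a) and (10) give $I_{k_0}=\Omega(H)$ for some $k_0=O(H/I(u))$. Concavity and monotonicity give $I_k\ge\min(1,k/k_0)\,I_{k_0}$.

(b) The law of $(X,Y)$ is at total variation distance at least $\alpha$ from the product of its marginals. Pinsker's inequality gives $I(u)\ge2\alpha^2$, and Theorem 1 applies. ∎

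## 5 Conclusion and Future Work

For every symmetric score with fresh randomness, the information in one answer determines the cost of non-adaptive label reconstruction up to a constant. Against an adversary with unlimited computation, changing the metric helps only to the extent that it lowers this information.

Three questions remain. First, which oracles allow a polynomial-time decoder at the optimal query count? Second, adaptivity gives an exponential saving for the example in Section 2.4 and at most a constant factor for the metrics in Corollary 1. What separates these cases? Third, mechanisms with memory, such as the Ladder (Blum and Hardt, 2015), fall outside Definition 1, and we do not know a corresponding formula for them.

## References

- A. Aggarwal, Z. Xu, O. Feyisetan, N. Teissier. 2020. On primes, log-loss scores and (no) privacy. *Workshop on Privacy in NLP*.
- A. Aggarwal, S. Kasiviswanathan, Z. Xu, O. Feyisetan, N. Teissier. 2021. Label inference attacks from log-loss scores. *ICML*.
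- A. Aggarwal, S. Kasiviswanathan, Z. Xu, O. Feyisetan, N. Teissier. 2022. Reconstructing test labels from noisy loss functions. *AISTATS*.
- R. Ahlswede, P. Gács. 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*
- G. Atia, V. Saligrama. 2012. Boolean compressed sensing and noisy group testing. *IEEE Trans. Inf. Theory*.
- A. Blum, M. Hardt. 2015. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.
- P. Diaconis, M. Shahshahani. 1987. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.*
- I. Dinur, K. Nissim. 2003. Revealing information while preserving privacy. *PODS*.
- P. Erdős, A. Rényi. 1963. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*
- V. Feldman, R. Frostig, M. Hardt. 2019. The advantages of multiple classes for reducing overfitting from test set reuse. *ICML*.
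- Y. Filmus, R. O'Donnell, X. Wu. 2018. A log-Sobolev inequality for the multislice, with applications. arXiv:1809.03546.
- H. Halberstam, H.-E. Richert. 1974. *Sieve Methods*. Academic Press.
- W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *JASA*.
- S. Kasiviswanathan, M. Rudelson, A. Smith. 2013. The power of linear reconstruction attacks. *SODA*.
- T.-Y. Lee, H.-T. Yau. 1998. Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.*
- A. Levi, Y. Dagan. 2026. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680.
- M. Malyutov. 1978. The separating property of random matrices. *Math. Notes*.
- R. Motwani, A. Naor, R. Panigrahy. 2007. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*
- J. Scarlett, V. Cevher. 2017. Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Trans. Inf. Theory*.
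- V. Vatutin, V. Mikhailov. 1982. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.*
- J. Whitehill. 2016. Exploiting an oracle that reports AUC scores in machine learning contests. *AAAI*.
- J. Whitehill. 2018. Climbing the Kaggle leaderboard by exploiting the log-loss oracle. *AAAI Workshops*.
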